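# Pareto-Optimal Algorithms for Learning in Unknown Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner commits to an algorithm for a repeated game, and an optimizer with unknown payoffs best-responds to it. Arunachaleswaran, Collina and Schneider showed that a learner who knows its own payoff matrix can Pareto-dominate standard no-regret algorithms. They left open the usual setting of online learning, in which the learner is *game-agnostic* and sees only a reward vector each round.

We show that in this setting Pareto-optimality characterizes regret minimization. Take any algorithm that learns to best-respond to a stationary opponent and depends only on differences between rewards. It is Pareto-optimal on the games where the optimizer has more actions than the learner if and only if it has no external regret. More generally, an algorithm that is never worse than a no-regret algorithm can improve on it only in games with a fully mixed minimax strategy, up to a null set. This exception cannot be removed. We use it to construct a game-agnostic algorithm that Pareto-dominates Follow-The-Regularized-Leader, which answers a question of the same authors.

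## 1 Introduction

Suppose an agent must choose a learning algorithm before it knows which game it will play, or against whom. The textbook advice is to minimize regret. Against a strategic opponent it is unclear why this advice is sound. Regret compares the agent's play with alternatives on the same sequence of rewards, but an opponent facing a different algorithm would have produced a different sequence. Can regret minimization be justified by the payoffs the agent actually receives?

Arunachaleswaran, Collina and Schneider [ACS24] proposed a criterion based on these payoffs. An algorithm is *Pareto-optimal* if no other algorithm does as well against every best-responding optimizer and better against some. They proved that no-swap-regret algorithms are Pareto-optimal, while Follow-The-Regularized-Leader (FTRL) can be dominated. This suggests that external regret is the wrong goal.

Their dominating algorithms, however, are built from the learner's payoff matrix. FTRL never sees this matrix, or even the number of actions of its opponent. How Pareto-domination works among such *game-agnostic* algorithms, and whether FTRL is still dominated, are left open in [ACS24, Section 1.2 and Appendix H].

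### 1.1 Our results and techniques

Let the learner have $n$ actions and the optimizer $m$. Call an algorithm *responsive* if it learns to best-respond to a constant reward vector. Call it *shift-invariant* if it ignores any amount added to all of one round's rewards. Fictitious play, FTRL, gradient descent and regret matching have both properties.

- **Pareto-optimality is equivalent to no-regret** (Theorem 4.1). For every $m>n$, a responsive, shift-invariant algorithm is Pareto-optimal on $m\times n$ games if and only if it is no-regret.
- **No-regret algorithms cannot be improved** (Theorem 4.2). Every no-regret algorithm, shift-invariant or not, is Pareto-optimal on the games of any size in which the optimizer has no fully mixed minimax strategy.
- **The obstruction is quantitative** (Theorem 4.7). At any finite horizon, suppose an algorithm has average regret at most $\varepsilon$. A competitor that never loses more than $\varepsilon$ against it gains only $\widetilde O(\varepsilon^{1/4})$ on a random game with $m>n$.
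- **The exception is necessary** (Theorems 5.1 and 5.2). For $n\ge3$, every FTRL algorithm is dominated by a game-agnostic algorithm on $2\times n$ games. For $3\le m\le n$, some no-regret algorithm can be improved in almost every game that the second result excludes.

We work with the *menus* of [ACS24], which record the outcomes an optimizer can induce. An algorithm that improves on a responsive one must delete some outcome from its menu. Consider an optimizer who likes that outcome, and for whom precise play is costly while slightly noisy play is cheap. A game-agnostic learner cannot detect these costs. If the minimax strategy is not fully mixed, only precise play can hold a no-regret learner to its minimax value. We show that the deletion then hurts the learner against some such optimizer. So every outcome reachable by noisy play must be kept, and a monotonicity argument shows that in almost every game this leaves nothing to delete.

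For the converse, we let the optimizer prove which reward vectors it can produce by playing each of them once. With this evidence, any responsive algorithm can be made to secure the minimax value of the unknown game at no cost. Under shift-invariance, securing this value in every game is the same as having no regret.

### 1.2 Takeaways and future directions

For a learner who does not know the game, the Pareto criterion supports the textbook advice. Up to a null set, it can separate swap regret from external regret only in games with a fully mixed minimax strategy. In these games maximin play makes the learner's payoff independent of the opponent, as opting out of an auction does.

Several questions remain open. We do not determine in which of the exceptional games with $3\le m\le n$ FTRL itself can be improved. Our dominating algorithms read real-valued messages from the rewards, and we make no claim about their efficiency. Finally, as in [ACS24], the learner's feedback comes from the optimizer's *mixed* strategy. Our impossibility results do not cover a learner who sees the exact payoff row of a sampled pure action.

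### 1.3 Related work

The closest work is [ACS24]. Its Appendix H shows that no-swap-regret algorithms stay Pareto-optimal among game-agnostic algorithms. We borrow its menus, its device of letting the optimizer announce a schedule, and its idea of deleting outcomes that are worst for the learner. Later work computes optimal menus against a prior [ACS25] and extends the theory to polytope games [ACM+25]. The latter separates game-aware from game-agnostic learners with respect to *manipulability*, a line of study begun in [BMSW18, DSS19, MMSS22]. Abdelraouf and Shamma [AS26] ask whether one no-regret rule can out-earn another in every payoff environment, whereas our rewards come from a best-responding opponent. For the objection to regret against adaptive opponents, see [ADT12].

Several of our ideas have older relatives. The term "safe" is from [FL95], and guarantees that adapt to the hull of the opponent's play appear in [BMS14]. Milnor [Mil54] used shift-invariance to axiomatize minimax regret in one-shot decisions. Adding mixtures as new pure strategies is familiar from [KM86], unknown action sets from [Car15], and verifiable disclosure from [Mil81].

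## 2 Model and preliminaries

Fix the number $n\ge2$ of learner actions. A game consists of real $m\times n$ matrices $U$ and $C$, the payoffs of the learner and the optimizer, where $m$ is arbitrary. We also call $U$ alone a game. In round $t\le T$ the optimizer plays $x_t\in\Delta_m$ and the learner plays $y_t\in\Delta_n$. The learner then observes only the *reward vector* $r_t=U^\top x_t$. It lies in $K(U)$, the convex hull of the rows of $U$.

An *algorithm* $\mathcal A$ is a family of functions $y_t=A^T_t(r_1,\dots,r_{t-1})$. Thus all our algorithms are game-agnostic. We call $\mathcal A$ *Borel* if these functions are Borel.

The *menu* $\mathcal M_T(\mathcal A,U)\subseteq\Delta_{mn}$ is the closed convex hull of the correlated strategy profiles (CSPs) $\frac1T\sum_t x_t\otimes y_t$ that the optimizer can induce. For a compact convex set $\mathcal M$ of CSPs, put
$$h(\mathcal M,C)=\max_{\varphi\in\mathcal M}\langle C,\varphi\rangle,\qquad V(\mathcal M,C)=\max\{\langle U,\varphi\rangle:\varphi\in\mathcal M,\ \langle C,\varphi\rangle=h(\mathcal M,C)\}.$$
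These are the two players' payoffs when the optimizer best-responds and breaks ties for the learner. We abbreviate $h^{\mathcal A}_T(U,C)=h(\mathcal M_T(\mathcal A,U),C)$. The *payoff* of a CSP always means $\langle U,\varphi\rangle$.

A *limit menu* is a Hausdorff limit of $\mathcal M_T(\mathcal A,U)$ along an increasing sequence of horizons. A *joint limit* $(\mathcal M_A,\mathcal M_B)$ of two algorithms is a pair of limits along the same sequence. By compactness, joint limits exist along every infinite set of horizons. An algorithm is *consistent* if it has just one limit menu in each game.

**Definition 2.1.** We write $\mathcal B\succeq\mathcal A$ if $V(\mathcal M_B,C)\ge V(\mathcal M_A,C)$ for every game $(U,C)$ and every joint limit. We say $\mathcal B$ is *strictly better in $U$* if, for every joint limit, the inequality is strict for some $C$.

Let $\mathcal G$ be a set of $m\times n$ games. Then $\mathcal B$ *dominates $\mathcal A$ on $\mathcal G$* if $\mathcal B\succeq\mathcal A$ and, along some fixed infinite set of horizons, $\mathcal B$ is strictly better on a positive-measure subset of $\mathcal G$. If no such $\mathcal B$ exists, $\mathcal A$ is *Pareto-optimal on $\mathcal G$*.

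For consistent algorithms this is the notion of [ACS24, Appendix H], except that we record where the improvement occurs. We also do not confine payoffs to $[-1,1]$. Only the proof that Pareto-optimality implies no-regret needs this freedom.

**Classes of learning algorithms.** In the first two definitions, $o(1)$ is uniform over rewards in any bounded set. An algorithm is:

- *no-regret* if $\frac1T\sum_t\langle r_t,y_t\rangle\ge\max_j\frac1T\sum_t r_{t,j}-o(1)$;
- *responsive* if this holds on constant sequences;
- *shift-invariant* if its play is unchanged when each $r_t$ is replaced by $r_t+a_t\mathbf 1$, for arbitrary reals $a_t$;
- *safe* if, in every game, every point of every limit menu has payoff at least
$$\operatorname{val}(U)=\operatorname{val}(K(U)):=\min_{r\in K(U)}\max_j r_j;$$
- *strictly safe* if it is safe, and such a point has payoff exactly $\operatorname{val}(U)$ only when the optimizer's marginal is a minimax strategy.

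In a limit menu of a no-regret algorithm, a CSP with optimizer marginal $x$ has payoff at least $\max_j(U^\top x)_j$. So no-regret algorithms are responsive and strictly safe.

**Slack games.** Call $U$ *slack* if some maximin strategy $y^*$ of the learner has $Uy^*\ne\operatorname{val}(U)\mathbf 1$. A row is used by some minimax strategy if and only if it yields exactly the value against every maximin strategy [BKS50]. Hence $U$ is slack if and only if the optimizer has no fully mixed minimax strategy. For $m>n$ almost every game is slack, because the columns of $U$ and $\mathbf 1$ are generically linearly independent.

## 3 From game-agnostic algorithms to menus and back

### 3.1 Comparing menus within a game

Given a joint limit in a game $U$, write
$$D(C)=h(\mathcal M_A,C)-h(\mathcal M_B,C).$$
The convex function $\lambda\mapsto h(\mathcal M,C+\lambda U)$ has right derivative $V(\mathcal M,C+\lambda U)$. This gives the usual envelope identity
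$$D(C+aU)-D(C+bU)=\int_a^b\big[V(\mathcal M_B,C+\lambda U)-V(\mathcal M_A,C+\lambda U)\big]\,d\lambda. \tag{1}$$
In particular, $V(\mathcal M_B,\cdot)\ge V(\mathcal M_A,\cdot)$ if and only if $D$ is nonincreasing in the direction $U$. The next lemma is essentially [ACS24, Lemmas 4.2 and 4.4].

**Lemma 3.1.** Let $\mathcal A$ be responsive, let $\mathcal B\succeq\mathcal A$, and let $U$ have a unique largest entry. Then every joint limit satisfies $\mathcal M_B\subseteq\mathcal M_A$. If $\mathcal M_B\ne\mathcal M_A$, then $V(\mathcal M_B,C)>V(\mathcal M_A,C)$ for some $C$.

*Proof.* Let $\varphi^+$ be the point mass on the largest entry. Responsiveness gives $\varphi^+\in\mathcal M_A$. Since $V(\mathcal M_B,U)\ge V(\mathcal M_A,U)$, also $\varphi^+\in\mathcal M_B$. For large $\lambda$, the point $\varphi^+$ maximizes $C+\lambda U$ over all CSPs, so $D(C+\lambda U)=0$. By (1), $D\ge0$, which is the inclusion. If $D(C)>0$, the integrand in (1) is positive somewhere. ∎

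### 3.2 Comparing menus across games

The following lemma is the only way our impossibility results use the learner's ignorance of the game.

**Lemma 3.2.** If $P$ is row-stochastic, $U'=PU$, and $C'\le PC$ entrywise, then $h_T^{\mathcal A}(U',C')\le h_T^{\mathcal A}(U,C)$ for every algorithm $\mathcal A$.

*Proof.* Playing $P^\top x'_t$ in $U$ produces the same reward vectors as playing $x'_t$ in $U'$. The learner therefore responds identically, and the optimizer earns at least as much. ∎

### 3.3 Building algorithms from catalogs

A *plan* is a finitely supported distribution on $\mathbb R^n\times\Delta_n$, with weights $w_k$ on pairs $(r_k,y_k)$. It *lives in* $K$ if every $r_k\in K$. Its *outcomes* in a game $U$ are the CSPs $\sum_k w_k\,x_k\otimes y_k$ with $U^\top x_k=r_k$. They all have payoff $\sum_kw_k\langle r_k,y_k\rangle$, which we call the payoff of the plan. We regard a transcript as the uniform plan on its pairs $(r_t,y_t)$.

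A *catalog* assigns to each horizon $T$ and polytope $K$ a set $\Pi_T(K)$ of plans living in $K$. We require that $\Pi_T(K)\subseteq\Pi_T(K')$ when $K\subseteq K'$, and by convention $\Pi_T(K)=\emptyset$ when $K$ is a point. A *response rule* is a family of maps $f_T:\mathbb R^n\to\Delta_n$. Its *static CSPs* are those of the form $x\otimes f_T(U^\top x)$.

**Theorem 3.3.** Fix a catalog and a response rule. Let $\mathcal N_T(U)$ be the closed convex hull of the static CSPs and the outcomes of plans in $\Pi_T(K(U))$. There is an algorithm $\mathcal B$ such that, in every game $U$, the Hausdorff distance between $\mathcal M_T(\mathcal B,U)$ and $\mathcal N_T(U)$ tends to zero. Against a constant reward vector $r$, it plays $f_T(r)$ in all but $O(\sqrt T)$ rounds.

*Proof.* Constants in the analysis may depend on $U$. By Hoffman's bound [Hof52],

> (H) for all $x\in\Delta_m$ and $r\in K(U)$, some $x'\in\Delta_m$ has $U^\top x'=r$ and $\|x-x'\|=O(\|U^\top x-r\|)$.

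Suppose two plans living in $K(U)$ are within Wasserstein distance $\delta$. Apply (H) along a coupling, and average the strategies sent to the same atom. This shows that every outcome of either plan is within $O(\delta)$ of an outcome of the other.

*The fallback.* We use multiscale forecasting, as in [Dru13, DDFG24, PR24, Pen25]. Let $d$ be the largest integer with $d^d\le\sqrt T$. The fallback runs in epochs of $d^d$ rounds. Each epoch is divided into a $d$-ary tree of blocks, with blocks of length $d^k$ at level $k$. For a block $b$ at a level $k<d$, let $p_b$ be the average reward vector of its preceding sibling, or $r_1$ if it has none. Note that $p_b\in K(U)$. In each round the fallback plays the average of $f_T(p_b)$ over the $d$ such blocks containing that round.

The CSP of an epoch is $\mathbb E[\bar x_b\otimes f_T(p_b)]$. Here bars denote block averages, and $b$ is a uniform block at a uniform level below $d$. Let $s_k^2$ be the mean of $\|\bar r_b-\bar r_{\mathrm{parent}(b)}\|_2^2$ at level $k$. By orthogonality of martingale increments, $\sum_ks_k^2=O(1)$. Hence
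$$\mathbb E\|\bar r_b-p_b\|_2\le O(1/d)+\frac2d\sum_ks_k=O(d^{-1/2}).$$
By (H), the CSP of the epoch is within $o(1)$ of a mixture of static CSPs.

*The algorithm.* Let $N=\lfloor\sqrt T\rfloor$. The learner plays uniformly during a preamble with three parts.

1. The first $N$ rewards are evidence. Let $K$ be their convex hull.
2. The next $N$ rewards are recorded as $r'_1,\dots,r'_N$.
3. Each of the next $nN$ rewards should have the form $(1-p)r_1+pr_2$ and is read as the number $p$. These numbers spell out $y'_1,\dots,y'_N\in\Delta_n$.

The learner accepts if $r_1\ne r_2$, the message is well formed, and the uniform plan on the pairs $(r'_k,y'_k)$ is within distance $1/\log T$ of a plan in $\Pi_T(K)$. It then cycles through the $y'_k$ for as long as it observes the matching $r'_k$. After a rejection or a mismatch, it runs the fallback to the end.

All but $O(\sqrt T)$ rounds belong to completed cycles or completed epochs. Since $K\subseteq K(U)$, each of these has a CSP within $o(1)$ of the convex set $\mathcal N_T(U)$. This proves one inclusion.

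Conversely, constant play is rejected and makes every $p_b$ equal to $r$. This yields the static CSPs and the last claim. Now take a plan in $\Pi_T(K(U))$. Partition $K(U)\times\Delta_n$ into $\operatorname{polylog}(T)$ cells of diameter at most $1/(2\log T)$. Move the mass in each cell to one atom, and round it to a multiple of $1/N$. For large $T$, independently of the plan, the result is within $1/\log T$ of it. The optimizer can exhibit all rows of $U$, starting with two distinct ones, and then announce and follow the rounded plan. In this way it approximates any outcome of the original plan. ∎

## 4 Characterizing Pareto-optimal algorithms

**Theorem 4.1.** Let $\mathcal A$ be responsive and let $m>n$. Each of the following statements implies the next.

1. $\mathcal A$ is no-regret.
2. $\mathcal A$ is strictly safe.
3. $\mathcal A$ is Pareto-optimal on $m\times n$ games.
4. $\mathcal A$ is safe.

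If $\mathcal A$ is also shift-invariant, all four are equivalent.

Nothing is assumed about the competing algorithm in statement 3. We prove that 2 implies 3 in Section 4.1 and that 3 implies 4 in Section 4.2. Section 4.3 closes the cycle.

### 4.1 Strictly safe algorithms cannot be improved

**Theorem 4.2.** Let $\mathcal A$ be responsive and strictly safe. For every $m$, it is Pareto-optimal on the slack $m\times n$ games. If $\mathcal B\succeq\mathcal A$ and both are consistent and Borel, they have the same limit menu in almost every slack game.

The main lemma says that $\mathcal B$ must concede whatever an optimizer with noisy play can obtain from $\mathcal A$.

**Lemma 4.3.** Let $\mathcal A$ be strictly safe, let $\mathcal B\succeq\mathcal A$, and let $U$ be slack. For every $m\times m$ row-stochastic $P$ with positive entries and every $C$,
$$\liminf_{T\to\infty}\big[h_T^{\mathcal B}(U,C)-h_T^{\mathcal A}(PU,PC)\big]\ge0.$$

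*Proof.* Let $v=\operatorname{val}(U)$, and let $c$ be the smallest entry of $C$. Consider the game with $2m$ rows
$$\widetilde U=\begin{pmatrix}U\\PU\end{pmatrix},\qquad \widetilde C=\begin{pmatrix}c\,\mathbf 1\mathbf 1^\top\\PC\end{pmatrix}.$$
The upper rows are precise and costly, and the lower rows are noisy. Since $K(\widetilde U)=K(U)$, this game also has value $v$. Lemma 3.2 gives
$$h_T^{\mathcal A}(PU,PC)\le h_T^{\mathcal A}(\widetilde U,\widetilde C),\qquad h_T^{\mathcal B}(\widetilde U,\widetilde C)\le h_T^{\mathcal B}(U,C).$$
It therefore suffices to show that $D(\widetilde C)\le0$ for every joint limit in $\widetilde U$.

The optimizer can constantly play a minimax strategy of $U$ on the upper rows. So both menus contain a point with payoff at most $v$ and $\widetilde C$-value $c$. In particular,
$$h(\mathcal M_B,\widetilde C-\lambda\widetilde U)+\lambda v\ge c\qquad\text{for all }\lambda\ge0. \tag{2}$$

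Since $U$ is slack, some $y^*$ has $Uy^*\ge v\mathbf 1$ with at least one strict inequality. Every entry of $PUy^*$ then exceeds $v$, so no minimax strategy of $\widetilde U$ uses a lower row. By strict safety, every point of $\mathcal M_A$ has payoff at least $v$, and those with payoff $v$ have $\widetilde C$-value $c$.

Let $\varphi_\lambda$ maximize $\langle\widetilde C,\varphi\rangle-\lambda(\langle\widetilde U,\varphi\rangle-v)$ over $\mathcal M_A$. The maximum lies between $c$ and $\langle\widetilde C,\varphi_\lambda\rangle$. The lower bound forces every limit point of $\varphi_\lambda$, as $\lambda\to\infty$, to have payoff $v$. The upper bound then tends to $c$, so
$$h(\mathcal M_A,\widetilde C-\lambda\widetilde U)+\lambda v\longrightarrow c. \tag{3}$$
By (1), (2) and (3),
$$D(\widetilde C)\le\limsup_{\lambda\to\infty}D(\widetilde C-\lambda\widetilde U)\le0.\qquad∎$$

It remains to remove the noise. The menu of an arbitrary algorithm need not depend continuously on the game, but it does depend monotonically on the level of noise.

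*Proof of Theorem 4.2.* Let $\mathcal B\succeq\mathcal A$. Suppose there are an infinite set of horizons $\mathcal T$ and a positive-measure set $\mathcal G$ of slack games in which every joint limit along $\mathcal T$ has $\mathcal M_A\ne\mathcal M_B$. We derive a contradiction. After discarding a null set, each game in $\mathcal G$ has a unique largest entry.

For $a>0$ let $S_a=aI+\frac{1-a}m\mathbf 1\mathbf 1^\top$. These matrices are invertible and satisfy $S_aS_b=S_{ab}$. For $a<1$ they are stochastic with positive entries. By Fubini's theorem,
$$\int\big|\{a\in(1,2):S_aU\in\mathcal G\}\big|\,dU=\int_1^2\operatorname{vol}(S_a^{-1}\mathcal G)\,da>0.$$
So we can fix $U$ for which $E=\{a\in(1,2):S_aU\in\mathcal G\}$ is uncountable.

For each rational matrix $C$, the functions $a\mapsto h_T^{\mathcal A}(S_aU,S_aC)$ are uniformly bounded on $(1,2)$. They are nondecreasing by Lemma 3.2. By Helly's selection theorem and diagonalization, they converge pointwise along one subsequence of $\mathcal T$ to nondecreasing functions $F_C$. Together these have countably many discontinuities. Choose $a\in E$ at which all of them are continuous, and pass to a joint limit in the game $S_aU$.

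For $1<b<a$, Lemma 4.3 with $P=S_{b/a}$ gives $h(\mathcal M_B,S_aC)\ge F_C(b)$. Letting $b\uparrow a$,
$$h(\mathcal M_B,S_aC)\ge F_C(a)=h(\mathcal M_A,S_aC).$$
The matrices $S_aC$ are dense, so $\mathcal M_A\subseteq\mathcal M_B$. Lemma 3.1 gives the reverse inclusion, a contradiction. This proves Pareto-optimality.

For a Borel algorithm, the strict superlevel sets of $h_T$ are projections of Borel sets and hence Lebesgue measurable. So the set of slack games in which two consistent Borel algorithms have different limit menus is measurable. By the argument above it is null. ∎

### 4.2 Unsafe algorithms can be improved

**Theorem 4.4.** For every responsive $\mathcal A$ there is a responsive $\mathcal B$ such that, in every game and every joint limit,
$$V(\mathcal M_B,C)\ge\max\{V(\mathcal M_A,C),\operatorname{val}(U)\}.$$

*Proof.* Let $f_T(r)$ be the average play of $\mathcal A$ against the constant sequence $r$. Let $\Pi_T(K)$ consist of the finite mixtures of horizon-$T$ transcripts of $\mathcal A$ that live in $K$, subject to the mixture having payoff at least $\operatorname{val}(K)$. This is a catalog, because $\operatorname{val}(K)$ can only decrease as $K$ grows. Take $\mathcal B$ from Theorem 3.3. It is responsive by the last claim of that theorem.

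Write $v=\operatorname{val}(U)$. The static CSPs and the outcomes of the catalog all belong to $\mathcal M_T(\mathcal A,U)$, and have payoff at least $v-o(1)$. Conversely, a point of $\mathcal M_A$ with payoff above $v$ is a limit of outcomes of mixtures with payoff above $v$. (No such point exists when $K(U)$ is a single vector.) Thus
$$\mathcal M_A\cap\{\langle U,\varphi\rangle>v\}\ \subseteq\ \mathcal M_B\ \subseteq\ \mathcal M_A\cap\{\langle U,\varphi\rangle\ge v\}.$$
In particular $V(\mathcal M_B,C)\ge v$. If $V(\mathcal M_A,C)>v$, the optimizer's choice from $\mathcal M_A$ remains available and optimal in $\mathcal M_B$. ∎

**Corollary 4.5.** A responsive algorithm that is not safe is dominated on $m\times n$ games for every $m>n$.

*Proof.* There are a game $U_0$ of value $v_0$, a number $\varepsilon>0$, and infinitely many horizons at which $\mathcal A$ earns at most $v_0-\varepsilon$ on some sequence in $K(U_0)$. Let $y^*$ be a maximin strategy of $U_0$. Consider the $m\times n$ games $U$ with
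$$K(U_0)\subseteq\operatorname{int}K(U)\qquad\text{and}\qquad Uy^*>(v_0-\varepsilon/2)\mathbf 1.$$
They form an open set. To see that it is nonempty, take as rows the $n+1$ vertices of a large simplex around $K(U_0)$ with one facet in the hyperplane $\langle r,y^*\rangle=v_0-\varepsilon/4$. Repeat rows as needed.

In each such game, along the chosen horizons, $V(\mathcal M_A,-U)\le v_0-\varepsilon<\operatorname{val}(U)$. So the algorithm of Theorem 4.4 is strictly better there. ∎

### 4.3 Completing the proof

*Proof of Theorem 4.1.* The three implications follow from Section 2, Theorem 4.2 and Corollary 4.5.

Now let $\mathcal A$ be safe and shift-invariant. Fix an action $j$ and a bound $\rho$ on $\|r_t\|_\infty$. The shifted rewards $r'_t=r_t-r_{t,j}\mathbf 1$ lie in the polytope $\{r:r_j=0,\ \|r\|_\infty\le2\rho\}$. Its vertices are the rows of a game of value $0$. The algorithm plays the same $y_t$ on both sequences, so safety in this game gives
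$$\frac1T\sum_t\big(\langle r_t,y_t\rangle-r_{t,j}\big)=\frac1T\sum_t\langle r'_t,y_t\rangle\ge-o(1),$$
uniformly over sequences. Hence $\mathcal A$ is no-regret. ∎

Shift-invariance cannot be dropped. Apply Theorem 3.3 to a best-response rule and the catalog of plans with payoff at least $\frac12(\operatorname{val}(K)+\max_j\bar r_j)$, where $\bar r$ is the plan's mean reward. The resulting algorithm is responsive and strictly safe, but has linear regret.

### 4.4 Implications for no-regret algorithms

By Theorem 4.1, fictitious play is dominated on games with $m>n$, while FTRL, gradient descent and regret matching are Pareto-optimal there. This conclusion does not rest on a null set of opponents.

**Corollary 4.6.** Let $\mathcal A$ and $\mathcal B$ be consistent, Borel, no-regret algorithms, and let $m>n$. Either they have the same limit menu in almost every $m\times n$ game, or each is strictly better than the other on a positive-measure set of games with $m$ or $2m$ rows.

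*Proof.* By (1), the games in which $\mathcal A$ is strictly better form a measurable set. Suppose it is null for both sizes. For almost every $U$, the rows affinely span $\mathbb R^n$, so $P\mapsto PU$ maps the matrices with unit row sums onto $\mathbb R^{m\times n}$. By Fubini's theorem, for almost every $U$ the proof of Lemma 3.1 applies, and the proof of Lemma 4.3 applies for almost every positive stochastic $P$.

Given $a<1$, choose such a $P$ so close to $I$ that $S_aP^{-1}$ is stochastic. Then $h_T^{\mathcal A}(S_aU,S_aC)\le h_T^{\mathcal A}(PU,PC)$ by Lemma 3.2, so the conclusion of Lemma 4.3 holds for $S_a$ as well. The proof of Theorem 4.2 now shows that the menus agree almost everywhere. The roles of $\mathcal A$ and $\mathcal B$ are symmetric. ∎

The obstruction also persists at finite horizons and under small losses. Write $V_T^{\mathcal A}(U,C)=V(\mathcal M_T(\mathcal A,U),C)$. The following theorem is proved in Appendix A.

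**Theorem 4.7.** Fix $m>n$, a horizon $T$, and $\varepsilon\in(0,\frac12)$. Let $\mathcal A$ and $\mathcal B$ be Borel. Suppose that $\mathcal A$ has average regret at most $\varepsilon$ on rewards in $[-1,1]^n$. Suppose also that $V_T^{\mathcal B}\ge V_T^{\mathcal A}-\varepsilon$ in all games with at most $2m$ rows and learner payoffs in $[-1,1]$. If $U$ and $C$ are independent and uniform on $[-1,1]^{m\times n}$, then
$$\mathbb E\big[(V_T^{\mathcal B}-V_T^{\mathcal A})^+\big]=O_{m,n}\big((\varepsilon\log(1/\varepsilon))^{1/4}\big).$$

## 5 FTRL and games with a fully mixed minimax strategy

An FTRL algorithm plays $y_t=Q(\eta_T\sum_{s<t}r_s)$, where
$$Q(\xi)=\arg\max_{y\in\Delta_n}\big(\langle\xi,y\rangle-R(y)\big).$$
Here $R$ is continuous and strongly convex, $\eta_T\to0$, and $T\eta_T\to\infty$. Such an algorithm is no-regret and shift-invariant.

**Theorem 5.1.** Let $n\ge3$ and let $\mathcal A$ be an FTRL algorithm. There is a no-regret $\mathcal B\succeq\mathcal A$ that is strictly better in almost every non-slack $2\times n$ game in which at least three actions are best responses to some $x$.

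These games include a neighborhood of the game with columns $(\frac12,-\frac12)$, $(0,\frac14)$, $(-\frac12,\frac12)$ and all other columns $(-\frac34,-\frac34)$. So FTRL is dominated by a game-agnostic algorithm in the sense of [ACS24, Appendix H]. The next theorem, proved in Appendix B, covers the remaining sizes.

**Theorem 5.2.** For $3\le m\le n$, there are a shift-invariant no-regret $\mathcal A$ and a $\mathcal B\succeq\mathcal A$ that is strictly better in almost every non-slack $m\times n$ game. These games have positive measure.

Both proofs use an observation from [ACS24].

**Lemma 5.3.** Suppose $\mathcal M_A=\operatorname{conv}(\mathcal M_B\cup F)$. If all points of $F$ have payoff $v$ and all points of $\mathcal M_B$ have payoff at least $v$, then $V(\mathcal M_B,\cdot)\ge V(\mathcal M_A,\cdot)$.

*Proof.* We may assume the optimizer's choice from $\mathcal M_A$ has payoff above $v$. It is then a mixture with positive weight on a point of $\mathcal M_B$ whose payoff is at least as large. That point is also optimal for the optimizer. ∎

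### 5.1 The menu of FTRL on a line

We need three facts about $Q$ (compare [ACS24, Section 5.3]).

- **(F1)** $Q_j(\xi)\,(\max_i\xi_i-\xi_j)\le\max R-\min R$. Otherwise, moving the mass on $j$ to the leader would improve the objective.
- **(F2)** Let $\sigma(\xi_j-\xi_i)$ be the weight on $j$ of the maximizer over the edge $[e_i,e_j]$. Then $\sigma$ is nondecreasing and Lipschitz, with limits $0$ and $1$. If all other coordinates trail the leader by amounts tending to infinity, $Q(\xi)$ is within $o(1)$ of this maximizer. Indeed, by (F1) and continuity, moving their mass to the leader loses $o(1)$ in the objective, and strong convexity applies.
- **(F3)** The limit $f(r)=\lim_{s\to\infty}Q(sr)$ exists and minimizes $R$ among the best responses to $r$. This follows from (F1), since $R(Q(sr))\le R(y)$ for every best response $y$.

We use $f$ as the response rule. Its static CSPs lie in every limit menu of FTRL.

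Call a line in $\mathbb R^n$ *simple* if the $n$ coordinates have distinct nonzero slopes along it and no three of them agree at any point. On a simple line, $\Phi(r)=\max_jr_j$ has finitely many breakpoints and at most one minimizer.

Let $K$ be a segment of a simple line, with endpoints $b_0,b_k$ and interior breakpoints $b_1,\dots,b_{k-1}$ from left to right. Let $y^l$ be the pure best response inside the $l$th *piece* $[b_{l-1},b_l]$. Put $y^0=f(b_0)$ and $y^{k+1}=f(b_k)$.

For $0<i<k$, a *rightward sweep to $b_i$* is a plan living in $K$, with weights $w_l\ge0$ on pairs $(r^l,y^l)$ for $0\le l\le i$, such that
$$w_0r^0+\dots+w_lr^l=(w_0+\dots+w_l)\,b_l\qquad(0\le l\le i).$$
Leftward sweeps to $b_i$ are defined symmetrically, using $y^{k+1},\dots,y^{i+1}$. Both $y^l$ and $y^{l+1}$ are best responses to $b_l$, so by induction a sweep to $b_i$ has payoff $\Phi(b_i)$. Sweeps are analogues of the free-fall contracts of [GKS+24].

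**Lemma 5.4.** Let $K(U)$ be a segment of a simple line, where $U$ has any number of rows. Every limit menu of FTRL in $U$ is the closed convex hull of the static CSPs and the outcomes of sweeps of $K(U)$.

*Proof.* Put $t_0=\lceil\sqrt{T/\eta_T}\rceil$ and $\delta=(T\eta_T)^{-1/4}$. Then $t_0=o(T)$, $\delta\to0$ and $\eta_Tt_0\delta\to\infty$.

*Sweeps can be induced.* Take an outcome $\sum_lw_l\,x^l\otimes y^l$ of a rightward sweep, and play each $x^l$ for $w_lT$ rounds in order. In every phase after the first nonempty one, the average reward crosses piece $l$ from $b_{l-1}$ to $b_l$. By (F1), FTRL plays $y^l+o(1)$ in all but $o(T)$ rounds of that phase. If the first nonempty phase has $l=0$, the same holds there by (F3). Otherwise, precede it with $t_0$ rounds at the midpoint of piece $l$. This gives $y^l$ a lead of $\omega(1/\eta_T)$, which does not shrink during that phase. Leftward sweeps are symmetric.

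*Nothing else can be induced.* Take transcripts whose CSPs converge to $\varphi$. For $0<i<k$ define
$$g_i(x)=\langle U^\top x,\,y^{i+1}-y^i\rangle,\qquad G_{t,i}=\sum_{s<t}g_i(x_s).$$
Thus $g_i(x)$ is a positive multiple of the signed distance from $b_i$ to $U^\top x$. Let $\sigma_i$ be the function in (F2) for the edge from $y^i$ to $y^{i+1}$. For $t>t_0$ we write $y_t=\sum_lp_{t,l}y^l+o(1)$, with a probability vector $p_t$ chosen according to the position of the average past reward.

- If it lies in piece $l$, farther than $\delta$ from both ends, put all weight on $y^l$.
- If it lies within $\delta$ of an interior $b_i$, put weight $\sigma_i(\eta_TG_{t,i})$ on $y^{i+1}$ and the rest on $y^i$.
- If it lies within $\delta$ of $b_0$, use only $y^0$ and $y^1$. This is possible by the monotonicity in (F2), since $y^1$ is weakly ahead of any action that ties with it at $b_0$. Treat $b_k$ symmetrically.

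In every case, $\sum_{l>i}p_{t,l}=\sigma_i(\eta_TG_{t,i})+o(1)$ for all $0<i<k$.

Pass to a subsequence along which the vectors $X_l=\lim\frac1T\sum_{t>t_0}p_{t,l}x_t$ exist. Then $\varphi=\sum_lX_l\otimes y^l$. Say that $X\ge0$ *lies over* $b$ if $U^\top X=\|X\|_1b$. Before the last round with $p_{t,0}>0$, the distances of the rewards from the endpoint $b_0$ sum to at most $\delta T$. So $X_0$ lies over $b_0$, and likewise $X_{k+1}$ lies over $b_k$.

Since $\sigma_i$ is Lipschitz with limits $0$ and $1$,
$$\sum_tg_i(x_t)\,\sigma_i(\eta_TG_{t,i})=\int_0^{G_{T+1,i}}\sigma_i(\eta_TG)\,dG+O(\eta_TT)=G_{T+1,i}^++o(T).$$
With $\bar x=\sum_lX_l$, this says that $g_i(\sum_{l>i}X_l)=g_i(\bar x)^+$.

Let piece $q$ contain $U^\top\bar x$. It follows that $X_0+\dots+X_i$ lies over $b_i$ for $i<q$, and that $X_{i+1}+\dots+X_{k+1}$ lies over $b_i$ for $i\ge q$. Write
$$\varphi=\varphi_L+X_q\otimes y^q+\varphi_R,$$
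where $\varphi_L$ and $\varphi_R$ collect the terms with $l<q$ and $l>q$. Each of these two is a multiple of a sweep outcome or of a static CSP.

If $X_q$ lies over a point of piece $q$, the middle term is a multiple of a limit of static CSPs, and we are done. Otherwise, by symmetry, it lies over a point to the right of $b_q$. Then $q<k$ and $g_q(X_q)>0$. With $X_L=\sum_{l<q}X_l$ we also have $g_q(X_L+X_q)=g_q(\bar x)\le0$. Choose $\alpha\in(0,1]$ with $g_q(\alpha X_L+X_q)=0$. Then $\alpha\varphi_L+X_q\otimes y^q$ is a multiple of an outcome of a sweep to $b_q$. Together with $(1-\alpha)\varphi_L$ and $\varphi_R$, this decomposes $\varphi$ as required. ∎

### 5.2 An algorithm that dominates FTRL

*Proof of Theorem 5.1.* Define $\Pi_T(K)$ to contain:

1. for each segment $K'\subseteq K$ of a simple line, all sweeps of $K'$ except those to the minimizer of $\Phi$ on that line;
2. if $K$ is not contained in a simple line, all horizon-$T$ transcripts of $\mathcal A$ that live in $K$.

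Let $\mathcal B$ be the algorithm of Theorem 3.3 for this catalog and the response rule $f$.

We first check that $\mathcal M_B\subseteq\mathcal M_A$ in every game. Only plans of the first kind need an argument. Let the rows of $P$ be the vertices of $\{x\in\Delta_m:U^\top x\in K'\}$. Apply Lemma 5.4 to $PU$, and transfer the optimizer's play to $U$ through $P^\top$. This induces every outcome of such a plan. In particular $\mathcal B$ is no-regret, as we see by taking $K(U)$ to be a large cube.

Next we check that $\mathcal B\succeq\mathcal A$. If $K(U)$ is a point, both algorithms earn $\operatorname{val}(U)$. If it is a segment of a simple line, then by Lemma 5.4 the menu $\mathcal M_A$ is generated by $\mathcal M_B$ and the outcomes of the omitted sweeps. These have payoff $\operatorname{val}(U)$, so Lemma 5.3 applies. In all other games $\mathcal M_B=\mathcal M_A$.

Finally, take a $2\times n$ game as in the statement. Outside a null set, its line is simple, its largest entry is unique, and $k\ge3$. The minimizer of $\Phi$ is an interior breakpoint $b_i$, and by symmetry we may assume $i\ge2$.

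The payoffs of the sweeps in the catalog take finitely many values, all above $\operatorname{val}(U)$. So every point of $\mathcal M_B$ with payoff $\operatorname{val}(U)$ is a mixture of limits of static CSPs with that payoff. It therefore uses only $y^i$ and $y^{i+1}$. But $\mathcal M_A$ contains an outcome of the sweep to $b_i$ with the two atoms $(b_{i-1},y^{i-1})$ and $(b_k,y^i)$. This has payoff $\operatorname{val}(U)$ and uses $y^{i-1}$. Hence $\mathcal M_B\ne\mathcal M_A$, and Lemma 3.1 shows that $\mathcal B$ is strictly better. ∎

## A Proof of Theorem 4.7

Let $D=h_T^{\mathcal A}-h_T^{\mathcal B}$, with constants depending on $m$ and $n$. Identity (1) holds for finite-horizon menus. It gives $D(C+bU)\le D(C+aU)+\varepsilon(b-a)$ for $a<b$, in every game covered by the hypothesis. Assume that $U$ and $C$ have entries in $[-1,1]$.

*Lower bound on $D$.* Let $\kappa$ be the gap between the two largest entries of $U$, and put $\lambda=2/\kappa$. The position of the largest entry of $U$ also maximizes $C+\lambda U$. Against constant play of its row, $\mathcal A$ loses at most $\varepsilon$ and puts average weight at least $1-\varepsilon/\kappa$ on its column. So $D(C+\lambda U)\ge-4\varepsilon/\kappa$, and hence $D(C)\ge-6\varepsilon/\kappa$.

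*Upper bound on $D$.* Let $v=\operatorname{val}(U)$. Let $\gamma$ be the maximum, over maximin strategies $y^*$, of the mean entry of $Uy^*-v\mathbf 1$. Form $(\widetilde U,\widetilde C)$ as in Lemma 4.3, with $P=S_{1-s}$ and $0<s<1$.

Suppose a CSP in $\mathcal M_T(\mathcal A,\widetilde U)$ has weight $q$ on the lower rows. It then has payoff at least $v+qs\gamma-\varepsilon$ and $\widetilde C$-value at most $c+2q$. Put $\lambda=2/(s\gamma)$. Since (2) also holds at finite horizons, $D(\widetilde C-\lambda\widetilde U)\le\lambda\varepsilon$, and so $D(\widetilde C)\le2\lambda\varepsilon$. By Lemma 3.2,
$$D(C)\le\big[h_T^{\mathcal A}(U,C)-h_T^{\mathcal A}(PU,PC)\big]+\frac{4\varepsilon}{s\gamma}.$$

*Averaging.* The bracket is nonnegative. Its expectation is $O(s)$, because $(PU,PC)$ is uniform on a subset of the cube of relative volume $(1-s)^{2n(m-1)}$.

A union bound over pairs of entries gives $\Pr[\kappa\le z]=O(z)$. We claim the same for $\gamma$. If $\gamma\le z\le1$, all entries of some $Uy^*$ lie in $[v,v+mz]$. Then some point $(y,w)$ of a fixed $z$-net of $\Delta_n\times[-1,1]$ has $\|Uy-w\mathbf 1\|_\infty=O(z)$. The net has $O(z^{-n})$ points. For each of them, the entries of $Uy$ are independent with density at most $n/2$. Thus $\Pr[\gamma\le z]=O(z^{m-n})=O(z)$.

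Since $|D(C)|\le2$, these bounds give $\mathbb E|D(C)|=O(s+(\varepsilon/s)\log(1/\varepsilon))$. Take $s=\sqrt{\varepsilon\log(1/\varepsilon)}$, so that $\mathbb E|D(C)|=O(s)$.

*Learner payoffs.* For $\tau>0$, convexity gives
$$V_T^{\mathcal B}(U,C)-V_T^{\mathcal A}(U,C)\le\big[V_T^{\mathcal A}(U,C+\tau U)-V_T^{\mathcal A}(U,C)\big]+\frac{|D(C)|+|D(C+\tau U)|}\tau.$$
Given $U$, the laws of $C$ and $C+\tau U$ are within $O(\tau)$ in total variation. So the bracket, which is nonnegative, has expectation $O(\tau)$. The event that $C+\tau U$ leaves the cube has probability $O(\tau)$, and there we bound the left side by $2$. On the complementary event, the last term contributes $O(s/\tau)$. Taking $\tau=\sqrt s$ completes the proof. ∎

## B Proof of Theorem 5.2

Let $Z$ be the set of plans whose mean reward $\bar r$ has at least $m$ maximal coordinates and whose payoff equals $\max_j\bar r_j$. Let $Z(U)$ be the set of their outcomes in $U$. It consists of all CSPs satisfying the same two conditions, so it is unchanged when constants are added to the rows of $U$. As the response rule, use the best response of least index.

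To define $\mathcal A$, apply Theorem 3.3 to the catalog of all plans in $Z$ living in $K$, and feed the resulting algorithm the vectors $r_t-r_{t,n}\mathbf 1$. Then $\mathcal A$ is shift-invariant and no-regret. To define $\mathcal B$, use the true rewards. Its catalog is empty if $K$ lies in a line parallel to $\mathbf 1$. Otherwise it consists of the plans in $Z$ living in $K$ with payoff above $\operatorname{val}(K)$.

If $K(U)$ lies in a line parallel to $\mathbf 1$, both menus are generated by the static CSPs. Otherwise $\mathcal M_A$ is generated by the static CSPs and $Z(U)$, while $\mathcal M_B$ omits from these generators the points of $Z(U)$ with payoff $v=\operatorname{val}(U)$. By Lemma 5.3, $\mathcal B\succeq\mathcal A$.

Almost every $m\times n$ game has three properties: its largest entry is unique, any $m$ columns tie at no more than one $x$, and no mixture of fewer than $m$ columns is a multiple of $\mathbf 1$. Suppose such a game is not slack. A maximin strategy $y^*$ has $Uy^*=v\mathbf 1$, so its support $J$ has $|J|\ge m$. The columns in $J$ tie at every minimax strategy. Hence the minimax strategy $x^*$ is unique, and it is fully mixed.

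Only finitely many marginals, and so finitely many payoffs, occur in $Z(U)$. Every point of $\mathcal M_B$ with payoff $v$ is therefore a mixture of limits of static CSPs with payoff $v$, and has the form $x^*\otimes y$.

In contrast, $\mathcal M_A$ contains $x^*\otimes y^*+E$ for every small matrix $E$ supported on the columns $J$ with zero row sums and $\langle U,E\rangle=0$. These points have payoff $v$ and form a set of dimension at least $m(|J|-1)-1$. This exceeds $|J|-1$, the dimension of the products $x^*\otimes y$ supported on $J$. So $\mathcal M_A\ne\mathcal M_B$, and Lemma 3.1 shows that $\mathcal B$ is strictly better.

Finally, pad the $m\times m$ identity matrix with $n-m$ columns equal to $-\mathbf 1$. Every game close to this one has a fully mixed minimax strategy, so the non-slack games have positive measure. ∎
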